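# The Two Roundings: A Short Proof of the Error Bound for Madd with Moderately Overlapping Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Madd is an algorithm that adds two double-word numbers $x_h+x_\ell$ and $y_h+y_\ell$. Stloukal and Jézéquel showed that its relative error is at most $3u^2+O(u^3)$ when the words of each input overlap moderately, where $u=2^{-p}$ is the unit roundoff. Their proof rests on two earlier analyses of another addition algorithm. We give a short direct proof that uses only classical properties of rounding. We assume radix 2, precision $p\ge3$, rounding to nearest, and no overflow or underflow. Under the condition $|x_\ell+y_\ell|\le\frac14\max(|x_h|,|y_h|)$, which is weaker than theirs, we show that both FastTwoSum operations in Madd are error-free and that the relative error is at most $3u^2/(1-4u)$. An example with ties-to-even shows that the constant $3$ is asymptotically optimal.

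**Keywords:** double-word arithmetic, floating-point error analysis, error-free transformations, overlapping inputs, complex arithmetic

## 1 Introduction

Many current GPUs run FP32 arithmetic much faster than FP64. Storing a number as an unevaluated sum of two low-precision words can therefore be an economical way to obtain high accuracy. The basic operations on such double-word numbers go back to Dekker [1], and their errors are analysed in [5, 7].

A double-word operation normally ends with a normalization, which makes the low word negligible against the high word. Yang et al. [11] save operations by dropping this step from a product that feeds an addition. The addition must then tolerate overlapping words.

Stloukal and Jézéquel [10] bring this idea to complex arithmetic. Their main theorem concerns the Madd addition of Zhang and Aiken [12]. It assumes $p\ge6$ and

$$
|x_\ell|\le o_xu|x_h|,\qquad |y_\ell|\le o_yu|y_h|,\qquad 1\le o_x,o_y\le\frac1{8u}-\frac18. \tag{1}
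$$

It states that both FastTwoSum operations in Madd are error-free and that the relative error is at most $3u^2+O(u^3)$, independently of the overlap [10, Theorems 4.3, 4.4 and 4.8].

The proof in [10] reduces Madd to the so-called sloppy addition and then imports three theorems about that algorithm. One of them, [11, Theorem 3.4], is a long case analysis on exponents and significands. According to a footnote in [10], a later version of it claims only the constant $4$, which would weaken the bound for Madd accordingly.

We need none of these three theorems. Madd discards only two rounding errors. After scaling, each is at most $2u^2$, and if the first exceeds $u^2$, the second is zero. The contributions of this paper, all in the arithmetic model of Section 2, are the following.

- We give a short proof of the theorem, with the explicit bound $3u^2/(1-4u)$. It requires only $p\ge3$ and $|x_\ell+y_\ell|\le\frac14\max(|x_h|,|y_h|)$.
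- We show that, with ties-to-even, the constant $3$ cannot be lowered, even for overlap parameters of at most $5/2$.
- We obtain the same bound for the sloppy addition of normalized inputs whose high words have the same sign or differ in magnitude by a factor of at least two. This confirms the original constant of [11].

Section 2 collects the standard facts we use, and Section 3 recalls the algorithms. Section 4 contains the proof and its two complements. Section 5 applies the theorem to complex multiplication. Section 6 discusses related work, and Section 7 concludes.

## 2 Notation and preliminaries

### 2.1 Notation

Let $p\ge3$, $u=2^{-p}$, and

$$
\mathbb F=\{M2^e: M,e\in\mathbb Z,\ |M|<2^p\}.
$$

The exponent is unrestricted, so overflow and underflow are excluded. We write $\mathrm{RN}$ for rounding to nearest, with either IEEE 754 rule for ties. It commutes with multiplication by powers of two. For $x\ne0$, let $\operatorname{ulp}(x)=2u\cdot2^{\lfloor\log_2|x|\rfloor}$, and let $\operatorname{ulp}(0)=0$.

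We use four elementary facts, in which $g$ is a power of two and $z$ is real.

- **(F1)** Rounding is monotone. In particular, for $c\in\mathbb F$, $|z|\le c$ implies $|\mathrm{RN}(z)|\le c$, and $|z|\ge c$ implies $|\mathrm{RN}(z)|\ge c$.
- **(F2)** Every element of $g\mathbb Z$ of magnitude at most $2^pg$ belongs to $\mathbb F$. Hence $|z|\le2^pg$ implies $|\mathrm{RN}(z)-z|\le g/2$.
- **(F3)** If $x,y\in\mathbb F$ and $|x|\ge|y|>0$, then $x\in\operatorname{ulp}(y)\mathbb Z$. If $z\in g\mathbb Z$, then $\mathrm{RN}(z)\in g\mathbb Z$.
- **(F4)** If $x,y\in\mathbb F$ and $r=\mathrm{RN}(x+y)$, then $|x+y-r|\le\frac12\operatorname{ulp}(r)$. Also $|x+y-r|\le|y|$, because $x$ is a candidate for the nearest element of $\mathbb F$.

Sterbenz's lemma [9] states that $x-y\in\mathbb F$ whenever $x,y\in\mathbb F$ and $y/2\le x\le2y$. We use it in the following form.

**Lemma 2.1.** *Let $x,y\in\mathbb F$ and $\mu=\max(|x|,|y|)$. If $|\mathrm{RN}(x+y)|<\mu/2$, then $|x|,|y|>\mu/2$ and $x+y\in\mathbb F$.*

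*Proof.* By (F1), $|x+y|<\mu/2$. So $x$ and $y$ have opposite signs and both exceed $\mu/2$ in magnitude. Sterbenz's lemma applies. ∎

### 2.2 Error-free transformations (EFTs)

For any $x,y\in\mathbb F$, the classical algorithm $\mathrm{TwoSum}(x,y)$ returns $r=\mathrm{RN}(x+y)$ and the exact error $x+y-r$ [6]. The cheaper $\mathrm{FastTwoSum}(x,y)$ returns $r$ and $\mathrm{RN}(y-\mathrm{RN}(r-x))$. It is called *error-free* when these two outputs add up to $x+y$.

The next criterion is well known [1, 8, 11].

**Lemma 2.2.** *For $x,y\in\mathbb F$, $\mathrm{FastTwoSum}(x,y)$ is error-free if $|x|\ge|y|$, and also if $x\in\operatorname{ulp}(y)\mathbb Z$.*

*Proof.* The case $|x|\ge|y|$ is Dekker's theorem [1]. Otherwise, let $g=\operatorname{ulp}(y)$ and $\delta=x+y-r$, so that $|x|<|y|\le(2^p-1)g$. Then $\delta\in g\mathbb Z$ by (F3), and $|\delta|\le g$ by (F2) applied with $2g$. By (F2), both $r-x=y-\delta$ and $\delta$ belong to $\mathbb F$, so both subtractions are exact. ∎

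## 3 Addition of two double-word numbers

The inputs are $x_h,x_\ell,y_h,y_\ell\in\mathbb F$, and their exact sum is $S=x_h+x_\ell+y_h+y_\ell$. The computed sum is $Z=z_h+z_\ell$. A pair $(x_h,x_\ell)$ is *normalized* if $\mathrm{RN}(x_h+x_\ell)=x_h$. We keep the variable names of [10].

> **Algorithm 1:** Madd$(x_h,x_\ell,y_h,y_\ell)$ [12]
>
> 1. $(s_h,s_\ell)\leftarrow\mathrm{TwoSum}(x_h,y_h)$
> 2. $(t_h,t_\ell)\leftarrow\mathrm{TwoSum}(x_\ell,y_\ell)$
> 3. $(a_h,a_\ell)\leftarrow\mathrm{FastTwoSum}(s_h,t_h)$
> 4. $b_h\leftarrow\mathrm{RN}(s_\ell+t_\ell)$
> 5. $e_h\leftarrow\mathrm{RN}(b_h+a_\ell)$
> 6. **return** $(z_h,z_\ell)\leftarrow\mathrm{FastTwoSum}(a_h,e_h)$

The sloppy addition is needed only for the by-product in Section 4.4.

> **Algorithm 2:** SloppyDWPlusDW$(x_h,x_\ell,y_h,y_\ell)$ [4]
>
> 1. $(s_h,s_\ell)\leftarrow\mathrm{TwoSum}(x_h,y_h)$
> 2. $v\leftarrow\mathrm{RN}(x_\ell+y_\ell)$
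> 3. $w\leftarrow\mathrm{RN}(v+s_\ell)$
> 4. **return** $(z_h,z_\ell)\leftarrow\mathrm{FastTwoSum}(s_h,w)$

## 4 Double-word addition with overlapping inputs

Our only hypothesis on the inputs of Algorithm 1 (Madd) is

$$
|x_\ell+y_\ell|\le\frac m4,\qquad\text{where } m=\max(|x_h|,|y_h|). \tag{2}
$$

It holds whenever $|x_\ell|\le|x_h|/8$ and $|y_\ell|\le|y_h|/8$, and therefore under (1).

### 4.1 Validity of the first FastTwoSum operation

**Lemma 4.1.** *Assume (2) and $t_h\ne0$, and let $g=\operatorname{ulp}(t_h)$. Then line 3 of Algorithm 1 is error-free, $a_h,a_\ell\in g\mathbb Z$, and*

$$
s_\ell=0\quad\text{or}\quad|s_h|\ge2|t_h|. \tag{3}
$$

*Proof.* By (2) and (F1), $|t_h|\le m/4$. If $|s_h|\ge m/2$, then $|s_h|\ge2|t_h|$, and $s_h\in g\mathbb Z$ by (F3). If $|s_h|<m/2$, Lemma 2.1 gives $s_\ell=0$ and $|x_h|,|y_h|>|t_h|$, so again $s_h=x_h+y_h\in g\mathbb Z$.

Thus (3) holds, and line 3 is error-free by Lemma 2.2. By (F3), $a_h\in g\mathbb Z$, and hence $a_\ell=s_h+t_h-a_h\in g\mathbb Z$. ∎

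### 4.2 Error analysis

The following lemma bounds the combined error of lines 4 and 5.

**Lemma 4.2.** *Let $\sigma,\tau,\alpha\in\mathbb F$, and let $g$ be a power of two, such that*

$$
|\sigma+\tau|\le3u,\qquad|\alpha|\le u,\qquad\alpha\in g\mathbb Z,\qquad|\tau|\le g/2.
$$

*Set $b=\mathrm{RN}(\sigma+\tau)$ and $e=\mathrm{RN}(b+\alpha)$. Then $|e|\le4u$ and $|e-(\sigma+\tau+\alpha)|\le3u^2$.*

*Proof.* By (F1), $|b|\le3u$, so $|b+\alpha|\le4u$ and $|e|\le4u$. Since $4u=2^p\cdot4u^2$, (F2) bounds each of the errors

$$
\eta_1=b-(\sigma+\tau),\qquad\eta_2=e-(b+\alpha)
$$

by $2u^2$ in magnitude. If $|\eta_1|\le u^2$, we are done.

Suppose $|\eta_1|>u^2$. Then $|\sigma+\tau|>2u$ by (F2), so $|b|\ge2u$ and $b\in4u^2\mathbb Z$ by (F3). Moreover, (F4) gives

$$
g\ge2|\tau|\ge2|\eta_1|>2u^2.
$$

As $g$ is a power of two, $\alpha\in4u^2\mathbb Z$ as well. So $b+\alpha$ is a multiple of $4u^2$ of magnitude at most $4u$. It belongs to $\mathbb F$ by (F2), and $\eta_2=0$. ∎

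**Theorem 4.3.** *Let $p\ge3$ and assume (2). Then both FastTwoSum operations in Algorithm 1 (Madd) are error-free, and*

$$
|Z-S|\le\frac{3u^2}{1-4u}\,|S|.
$$

*Proof.* If $t_h=0$, then $t_\ell=a_\ell=0$, $a_h=s_h$ and $e_h=s_\ell$. Since $|s_\ell|\le|s_h|$, line 6 is error-free too, and $Z=S$.

Assume $t_h\ne0$, and let $g=\operatorname{ulp}(t_h)$ and $\mu=\max(|s_h|,|t_h|)$. By Lemma 4.1 and (F4), line 3 is error-free and

$$
S=a_h+(s_\ell+t_\ell+a_\ell),\qquad a_h,a_\ell\in g\mathbb Z,\qquad|t_\ell|\le g/2.
$$

*Case 1: $|a_h|<\mu/2$.* Lemma 2.1 gives $a_\ell=0$ and $|t_h|>|s_h|/2$. Then (3) forces $s_\ell=0$, so $e_h=t_\ell$. Either $a_h=0$ or $|a_h|\ge g>|t_\ell|$, so line 6 is error-free by Lemma 2.2. Hence $Z=a_h+t_\ell=S$.

*Case 2: $|a_h|\ge\mu/2$.* Scale the inputs by a power of two so that $1\le|a_h|<2$. Then $|s_h|,|t_h|<4$, and (F4) gives

$$
|a_\ell|\le u,\qquad|s_\ell|\le2u,\qquad|t_\ell|\le2u.
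$$

If $s_\ell\ne0$, then $|t_h|<2$ by (3), so $|t_\ell|\le u$. Whether or not $s_\ell$ vanishes, we therefore have $|s_\ell+t_\ell|\le3u$.

Apply Lemma 4.2 to $(\sigma,\tau,\alpha)=(s_\ell,t_\ell,a_\ell)$. It gives $|e_h|\le4u<|a_h|$, so line 6 is error-free. It also gives

$$
|Z-S|=|e_h-(s_\ell+t_\ell+a_\ell)|\le3u^2.
$$

Finally, $|S|\ge|a_h|-|s_\ell+t_\ell|-|a_\ell|\ge1-4u$. ∎

Since (1) implies (2), this proves Theorems 4.3, 4.4 and 4.8 of [10], with a remainder $O(u^3)$ that is uniform over the whole range of overlaps. The absolute bound of [10, Theorem 4.7] also follows, because $|S|\le|x_h+x_\ell|+|y_h+y_\ell|$.

### 4.3 Optimality of the constant

**Proposition 4.4.** *Let $p\ge6$, with ties rounded to even. There are inputs satisfying (1) with $o_x=5/2$ and $o_y=1$ for which the relative error of Algorithm 1 is $3u^2-O(u^3)$.*

*Proof.* Let $\theta=3u^2-4u^3=(3\cdot2^{p-2}-1)\,4u^3$, which belongs to $\mathbb F$. Take

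$$
(x_h,x_\ell)=(2,\,5u),\qquad(y_h,y_\ell)=(-1+u,\,\theta).
$$

The algorithm computes

$$
(s_h,s_\ell)=(1,\,u),\qquad(t_h,t_\ell)=(5u,\,\theta),\qquad(a_h,a_\ell)=(1+4u,\,u),
$$

$$
b_h=\mathrm{RN}(u+\theta)=u+2u^2,\qquad e_h=\mathrm{RN}(2u+2u^2)=2u.
$$

Here $s_h$, $a_h$ and $e_h$ come from ties. Thus $Z=1+6u$ and $S=1+6u+\theta$, and the relative error is $\theta/S=3u^2-22u^3+O(u^4)$. ∎

The constant $2$ known for normalized inputs [12] therefore does not extend to overlapping ones.

### 4.4 The sloppy addition

The two error bounds that [10] imports, from [2, Theorem 4.1] and [11, Theorem 3.4], also follow to leading order from Lemma 4.2.

**Proposition 4.5.** *Let $p\ge3$, and let $(x_h,x_\ell)$ and $(y_h,y_\ell)$ be normalized. Assume that $x_hy_h\ge0$ or $\min(|x_h|,|y_h|)\le\frac12\max(|x_h|,|y_h|)$. Then Algorithm 2 (SloppyDWPlusDW) satisfies $|Z-S|\le3u^2|S|/(1-4u)$.*

*Proof.* By symmetry, assume $|x_h|\ge|y_h|$. If $y_h=0$, then $y_\ell=0$ and $Z=S$. Otherwise, the hypothesis and (F1) give $|s_h|\ge\max(|x_h|/2,|y_h|)$.

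Scale so that $1\le|s_h|<2$. By (F4), $|s_\ell|\le u$, $|x_\ell|\le2u$ and $|y_\ell|\le u$. For $g=\operatorname{ulp}(y_h)$, we have $s_\ell\in g\mathbb Z$ by (F3) and $|y_\ell|\le g/2$ by (F4).

Lemma 4.2, applied to $(x_\ell,y_\ell,s_\ell)$, gives $|w|\le4u<|s_h|$. So line 4 is error-free, and the same lemma gives $|Z-S|\le3u^2$. As before, $|S|\ge1-4u$. ∎

## 5 Complex double-word multiplication

For completeness, we recall how [10] uses the theorem. Each component of a complex product has the form $R=P+Q$, where $P$ and $Q$ are, up to sign, products of normalized double-word numbers. In this section, $p\ge6$ and ties are rounded to even.

Without its final normalization, the multiplication DWTimesDW2 of [5] returns

$$
c_h=\mathrm{RN}(x_hy_h),\qquad c_\ell=\mathrm{RN}\bigl((x_hy_h-c_h)+\mathrm{RN}(x_\ell y_h+\mathrm{RN}(x_hy_\ell))\bigr).
$$

Each of the terms $x_hy_h-c_h$, $x_\ell y_h$ and $x_hy_\ell$ has magnitude at most $u(1+u)|c_h|$ and undergoes at most three roundings. Hence

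$$
|c_\ell|\le3u(1+u)^4|c_h|\le|c_h|/8.
$$

The omitted FastTwoSum would thus be error-free. So the relative error bound $5u^2$ that Muller and Rideau [7] proved for DWTimesDW2 also holds for $c_h+c_\ell$.

Two such unnormalized products $\widehat P$ and $\widehat Q$ satisfy (2). Let $\widehat R$ be their sum computed by Madd. For $R\ne0$, put $\kappa=(|P|+|Q|)/|R|$ and $\varepsilon=3u^2/(1-4u)$. Then $|\widehat P+\widehat Q-R|\le5\kappa u^2|R|$, and Theorem 4.3 gives

$$
\frac{|\widehat R-R|}{|R|}\le\varepsilon(1+5\kappa u^2)+5\kappa u^2=(3+5\kappa)u^2+O(\kappa u^3).
$$

This is the bound of [10] for Madd with unnormalized products. We do not revisit the other variants of complex multiplication and division considered there.

## 6 Related work

### 6.1 Addition of normalized inputs

Joldes, Muller and Popescu [5] proved the bound $3u^2/(1-4u)$ for a different algorithm, the accurate addition of [4]. Zhang and Aiken [12] introduced Madd and verified its leading error term $2u^2$ for normalized inputs with an SMT solver. Graillat, Muller and Ogita [3] use arguments of the type (F3) and (F4) to analyse a correctly rounded sum of two double-word numbers.

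### 6.2 Addition of overlapping inputs

The theorem reproved here is due to Stloukal and Jézéquel [10]. Case 1 of our proof is their observation that severe cancellation between $s_h$ and $t_h$ makes Madd exact. Lemma 4.1 condenses the divisibility argument of [11, Theorem 3.2], which [10] adapted to Madd.

The closest precedent for Lemma 4.2 is in the proof of [11, Theorem 3.4]. In one subcase, where the exponents of the high words differ by two, Yang et al. inspect individual bits to show that the two rounding errors cannot both be maximal. Lemma 4.2 gives a general reason for this. A large first error requires a large $\tau$, and a large $\tau$ places $\alpha$ on a grid so coarse that the second addition is exact. This removes the need to distinguish signs or exponent differences.

## 7 Conclusion

We have given a direct proof that, in binary arithmetic with $p\ge3$, rounding to nearest, and no overflow or underflow, Madd has relative error at most $3u^2/(1-4u)$ under condition (2). Beyond the classical facts of Section 2, the proof consists of two short lemmas and one split into two cases. With ties-to-even, the constant $3$ is asymptotically optimal once overlap parameters up to $5/2$ are allowed. We have not determined the best constant for smaller overlaps.
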